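# On the almost sure convergence of corrective allocation procedures with several treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two treatments, a decreasing allocation function makes the allocation proportion converge almost surely to a constant, without continuity, symmetry or a prefixed target. We ask for how many treatments this remains true. Call a function of the current allocation proportions a *corrective* rule if moving patients to a treatment never raises the probability of assigning that treatment. With three treatments, every corrective rule, continuous or not, gives almost sure convergence to a constant. With four, every Lipschitz corrective rule gives almost sure convergence. The limit can however be random, and there is a continuous corrective rule under which the proportions almost surely have no limit. With five or more treatments, convergence fails almost surely for some analytic corrective rules that have a unique fixed point and are arbitrarily close to complete randomization.

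**Keywords:** Biased Coin Designs; downcrossing; multi-arm trials; negatively reinforced urns; stochastic approximation.

## 1. Introduction

Since the biased coins of Efron [7] and Wei [15], restricted randomization has rested on one idea: the more a treatment has been used, the less likely it should be assigned next. For two treatments this idea is sufficient by itself. Building on the downcrossings of Hill, Lane and Sudderth [8], Baldi Antognini and Zagoraiou [1] showed that under any decreasing allocation function the allocation proportion has a deterministic almost sure limit. They stressed that continuity, symmetry and a target chosen in advance can all be dispensed with.

For $K>2$ treatments the available results need more structure. Wei, Smythe and Smith [16] and Hu and Zhang [9] start from a target and compare each allocation probability with it. The generalized Efron coins of Hu [10] and the recent Response-Adaptive designs of Yagouti, Degenne and Kaufmann [18] and Zhang [19] are also built around a target. The vectorial downcrossing of [1] is a point $t$ such that treatment $j$ has probability at most $t_j$ when its proportion exceeds $t_j$, and at least $t_j$ when it falls short. Such a point guarantees convergence, but natural rules need not have one. In the literature on negatively reinforced urns [2, 11], the selection probabilities are proportional to a common decreasing weight function.

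This paper asks whether negative feedback alone is enough when there are several treatments. We assume that moving patients from any other treatment to treatment $j$ never makes $j$ more likely, and call such rules *corrective*. For $K=2$ they are exactly the decreasing rules. The answer changes twice as $K$ grows.

| Corrective rule | $K\le 3$ | $K=4$ | $K\ge5$ |
|---|---|---|---|
| arbitrary, or continuous | constant limit | may have no limit | may have no limit |
| Lipschitz, or analytic | constant limit | limit exists, may be random | may have no limit |

Thus the two-treatment theorem extends in full to three treatments and no further. With four treatments, the regularity that was superfluous becomes essential. General multicolour urns are known to be able to cycle [5]; the issue here is when negative feedback rules this out. To our knowledge this question has not been considered before.

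Our proofs use the differential equation method of stochastic approximation [3]. For three treatments the difficulty lies in the discontinuities, since the limit can depend on how often exact ties occur and can differ from the fixed point of the rule. For four treatments we show that corrective rules contract areas. The idea that area contraction forces convergence is due to Smith [14] and Li and Muldowney [12] for differential equations (see also [17]). Benaïm and Hirsch [6] applied it to planar stochastic approximation.

Section 2 introduces corrective rules. Sections 3, 4 and 5 treat three, four, and five or more treatments. Section 6 explains the two thresholds through stochastic approximation. The two convergence theorems are proved in the Appendix.

## 2. Notation

Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$ and $\Delta$ the simplex of probability vectors. Put $\delta_n=e_j$ if the $n$th patient receives treatment $j$, and let $N_n=\sum_{i\le n}\delta_i$ and $\pi_n=N_n/n$. Write $\Im_n$ for the history up to step $n$, and $p_n=E(\delta_{n+1}\mid\Im_n)$ for the vector of allocation probabilities. Given a rule $\varphi:\Delta\to\Delta$, we consider procedures with

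$$p_n=\varphi(\pi_n)+r_n. \tag{2.1}$$

The *Assignment-Adaptive (AA) design* with rule $\varphi$ has $r_n=0$ after an arbitrary initial stage of fixed length. The remainder $r_n$ allows for estimated parameters (Remark 4.1).

Throughout, $h(x)=\varphi(x)-x$ and $|\cdot|$ is the Euclidean norm. "Increasing" and "decreasing" are meant in the weak sense, and $C$ is a finite constant that may change from line to line.

**Definition 2.1.** A rule $\varphi$ is *corrective* if $\varphi_j(x+s(e_j-e_i))\le\varphi_j(x)$ for all $x\in\Delta$, $i\ne j$ and $0\le s\le x_i$.

We call such a move a *transfer into $j$*. Composing transfers gives the equivalent condition

$$y_i\le x_i\ \text{ for all } i\neq j\quad\Longrightarrow\quad\varphi_j(y)\le\varphi_j(x),\qquad x,y\in\Delta. \tag{2.2}$$

**Example 2.1.** If $w_1,\dots,w_K$ are positive and decreasing, then $\varphi_j(x)=w_j(x_j)/\sum_k w_k(x_k)$ is corrective. So is a coin that chooses between two treatments $i$ and $j$, and favours $j$ increasingly with the total share of a group of treatments containing $i$ but not $j$. Mixtures of corrective rules are corrective.

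Away from the boundary of $\Delta$, the choice $w_j(s)=1/s-1$ gives a rule of [16]. For $K=3$ and $x=(0.30,0.05,0.65)$ it has $\varphi_1(x)\approx0.11$, although $x_1<1/3$. Hence balance is not a vectorial downcrossing even for this classical rule.

**Remark 2.1.** Theorem 3.2 of [1] asserts convergence for every $K$ when each $\varphi_j$, viewed as a function on $[0,1]^K$, is decreasing in all coordinates. Any rule on $\Delta$ has such an extension: set $\varphi_j=1$ where $\sum_i x_i<1$ and $\varphi_j=0$ where $\sum_i x_i>1$. The existence of a vectorial downcrossing must therefore be read as an additional hypothesis there. Theorems 4.2 and 5.1 show that (2.2) cannot replace it when $K\ge4$.

By Azuma's inequality, a martingale with bounded increments is $O(\sqrt{n\log n})$ a.s. Hence the path

$$x(\tau)=e^{-\tau}\int_0^{e^\tau}p_{\lfloor s\rfloor}\,ds\in\Delta,\qquad\tau\ge0,$$

satisfies, with $n=\lfloor e^\tau\rfloor$,

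$$\dot x(\tau)=p_n-x(\tau)\ \text{ a.e.},\qquad |x(\tau)-\pi_n|=O(e^{-\tau/3})\ \text{ a.s.} \tag{2.3}$$

In particular, this path is Lipschitz. Moreover, if $\varphi$ is continuous and $r_n\to0$, then any limit of $\pi_n$ is a.s. a fixed point of $\varphi$.

## 3. Designs with three treatments

**Theorem 3.1.** *Let $K=3$ and let $\varphi$ be any corrective rule. There is a point $t\in\Delta$, depending only on $\varphi$, such that $\pi_n\to t$ a.s. under every procedure (2.1) with $r_n\to0$ a.s.*

*Proof.* See Appendix A.1. ∎

The limit retains a weaker form of the downcrossing property.

**Corollary 3.1.** *In Theorem 3.1, $\varphi_j(x)\le t_j$ whenever $x_i<t_i$ for both $i\ne j$, and $\varphi_j(x)\ge t_j$ whenever $x_i>t_i$ for both $i\neq j$. If $\varphi$ is continuous, then $t$ is its unique fixed point.*

*Proof.* In the first case, (2.2) gives $\varphi_j(x)\le\varphi_j(\pi_n)$ for large $n$, and the averages of $\varphi(\pi_n)$ tend to $t$ by (2.3). The second case is analogous.

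When $K=3$, any two distinct points of $\Delta$ can be named $x,y$ so that the premise of (2.2) holds for some $j$. Then $y_j>x_j$ and $\varphi_j(y)\le\varphi_j(x)$, so they are not both fixed points. ∎

With two treatments, a fixed point of a decreasing rule is always the limit. With three this is no longer true.

**Example 3.1.** Let

$$\varphi(x)=\begin{cases}(0,\ 1/4,\ 3/4),&x_3<1/2,\\ (1/4,\ 1/4,\ 1/2),&x_3=1/2,\\ (1/4,\ 1/2,\ 1/4),&x_3>1/2.\end{cases}$$

This rule is corrective, and its only fixed point is $(1/4,1/4,1/2)$. Under the AA design, $2N_{n3}-n$ is the imbalance of Efron's coin with bias $3/4$. Its stationary law gives mass $1/3$ to each of the negative integers, zero and the positive integers. Therefore $\pi_n\to(1/6,1/3,1/2)$ a.s.

**Remark 3.1.** If $K=3$, $\varphi$ is corrective and $r_n=0$ for all $n\ge1$, then Hoeffding's bound for independent assignments still holds:

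$$\Pr(|N_{nj}-EN_{nj}|\ge s)\le2e^{-2s^2/n}.$$

Indeed, take two trials whose counts differ by $e_j-e_i$, let $k$ be the third treatment, and couple their next assignments maximally. By Definition 2.1, the assignments either agree or form one of the pairs $(i,j)$, $(i,k)$, $(k,j)$, where the trial with the extra patient on $j$ is listed first. The counts thus continue to differ by at most one patient. Each increment of the Doob martingale of $N_{nj}$ therefore has conditional range at most one, and the Azuma–Hoeffding inequality applies.

## 4. Designs with four treatments

**Theorem 4.1.** *Let $K=4$, let $\varphi$ be corrective and Lipschitz, and suppose that $r_n=O(n^{-\kappa})$ a.s. for some $\kappa>0$. Then $\pi_n$ converges a.s. to a possibly random fixed point of $\varphi$.*

*Proof.* See Appendix A.2. ∎

The fixed points need not be isolated.

**Remark 4.1.** Consider a Response-Adaptive design $p_n=\varphi(\pi_n;\hat\gamma_n)$ such that $\varphi(\cdot\,;\gamma)$ is corrective at the true parameter $\gamma$. For $K=3$, Theorem 3.1 applies if $\varphi$ is jointly continuous and $\hat\gamma_n\to\gamma$ a.s. For $K=4$, Theorem 4.1 applies if $\varphi$ is jointly Lipschitz and $\hat\gamma_n-\gamma=O(n^{-\kappa})$ a.s.

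Theorem 4.1 assumes more and concludes less than Theorem 3.1. Both differences reflect a real change in behaviour.

**Theorem 4.2.** *For $K=4$ there are corrective rules, with all allocation probabilities at least $1/30$, of each of the following kinds:*

*(i) $\varphi$ is real analytic, and under the AA design the limit of $\pi_n$ is not a.s. constant;*

*(ii) $\varphi$ is continuous, and under the AA design $\pi_n$ a.s. has no limit.*

*Proof.* Both rules come from one family. Put $u_j=60(x_j-1/4)$ and

$$y_1=u_1+u_2,\quad y_2=u_1+u_2+u_3,\quad y_3=u_2+u_3,\quad a=y_1+y_2,\quad b=y_2+y_3.$$

Let $s:\mathbb R\to[-1,1]$ be continuous, odd and increasing, and write $s_l=s(y_l)$. Let $G_1,G_2$ be continuous increasing functions of $a$, bounded by $3$ in absolute value and vanishing at $0$. Define

$$\begin{aligned}\varphi_1&=\tfrac14-\tfrac1{60}(4s_1-2s_3+G_1),&\varphi_2&=\tfrac14-\tfrac1{60}(3s_2+G_2),\\ \varphi_3&=\tfrac14-\tfrac1{60}(4s_3-2s_1),&\varphi_4&=\tfrac14+\tfrac1{60}(2s_1+3s_2+2s_3+G_1+G_2).\end{aligned}$$

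These numbers sum to one and are at least $1/30$. The rule is corrective, because:

- a transfer into 1 increases $y_1,a$ and decreases $y_3$;
- a transfer into 2 increases $y_2,a$;
- a transfer into 3 increases $y_3$ and decreases $y_1$;
- a transfer into 4 decreases $y_1,y_2,y_3,a$.

For an affine function $\ell$, write $\mathcal D\ell(x)=\ell(\varphi(x))-\ell(x)$. Substitution gives

$$\begin{aligned}\mathcal Da&=-a-6(s_1+s_2)-2(G_1+G_2),\\ \mathcal Db&=-b-6(s_2+s_3)-G_1-2G_2,\\ \mathcal Dy_2&=-y_2-2s_1-3s_2-2s_3-G_1-G_2.\end{aligned}\tag{4.1}$$

Since $a(s_1+s_2)\ge0$ and $b(s_2+s_3)\ge0$, a fixed point has $a=0$ and then $b=0$. The fixed points are therefore given by

$$(y_1,y_2,y_3)=(-z,z,-z),\qquad s(z)=z. \tag{4.2}$$

(i) Take $s(y)=\tanh 2y$ and $G_1=G_2=0$. Then (4.2) has the solutions $z=0,\pm z_*$, with $0<s'(z_*)<1$. Let $t$ be either of the two fixed points with $z\neq0$. In the coordinates $(a,b,y_2)$, the Jacobian of $h$ at $t$ is triangular. Its eigenvalues are $-1-6s'(z_*)$, twice, and $-1+s'(z_*)$, and all are negative.

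Hence there are a positive definite quadratic form $Q$ in $x-t$ and a number $q>0$ such that $\{Q\le q\}$ contains no other fixed point and $\nabla Q\cdot h\le0$ on it. On this set, after the initial stage,

$$E\{Q(\pi_{n+1})\mid\Im_n\}\le Q(\pi_n)+C/n^2.$$

Every finite continuation of the initial stage has positive probability. So, for large $n$, the event $Q(\pi_n)+\sum_{i\ge n}C/i^2<q/2$ has positive probability. Given this event, the supermartingale maximal inequality shows that the process stays in $\{Q\le q\}$ with probability at least $1/2$. It then converges to $t$ by Theorem 4.1. Thus both points are limits with positive probability.

(ii) Take $s(y)=\max\{-1,\min(y,1)\}$. Put $\rho(a)=\{\log(e+1/|a|)\}^{-1/2}$ and

$$G_1=2\rho\,\operatorname{sgn}a,\qquad G_2=G_1+\rho\sin(\log\rho),$$

with $G_1(0)=G_2(0)=0$. The derivative of $\rho\sin(\log\rho)$ with respect to $\rho$ is at most $\sqrt2$ in absolute value, so $G_2$ is increasing.

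Let $a_n=a(\pi_n)$. The sequence $na_n=\sum_{i\le n}a(\delta_i)$ has bounded increments. By (4.1), their conditional mean is nonpositive when $a_n>0$ and nonnegative when $a_n<0$. As in [1], split the sum at the last time the sequence did not have its present sign. This bounds $|na_n|$ by a constant plus twice the running maximum of the absolute value of its martingale part. Thus $|a_n|\le n^{-1/3}$ eventually, a.s.

Also, $na_n=60(2N_{n1}+2N_{n2}+N_{n3})-75n$ is an integer, and it is nonzero for odd $n$. Consequently, if $T$ is large, $T\le\log n\le2T$ and $a_n\ne0$, then $T/3\le\log(e+1/|a_n|)\le3T$. That is,

$$\rho(a_n)\ge(3T)^{-1/2},\qquad \left|\log\rho(a_n)+\tfrac12\log T\right|\le\tfrac12\log3.$$

For either $\sigma\in\{-1,1\}$ there are arbitrarily large $T$ with $\sin(-\frac12\log T)=\sigma$. Since $\cos(\frac12\log3)>\frac12$, along these $T$ we have

$$\sigma\sum_{T\le\log n\le2T}\frac{(G_2-G_1)(a_n)}{n+1}\ \ge\ \frac1{2\sqrt{3T}}\cdot\frac T3\ \longrightarrow\ \infty. \tag{4.3}$$

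Now consider $m=u_1-u_2+u_3=-2y_1+3y_2-2y_3$, for which

$$\mathcal Dm=2(y_1-s_1)-3(y_2-s_2)+2(y_3-s_3)+G_2-G_1.$$

The increment $m(\pi_{n+1})-m(\pi_n)$ equals $\mathcal Dm(\pi_n)/(n+1)$ plus a term of an a.s. convergent martingale series. As $m$ is bounded, the partial sums of $\mathcal Dm(\pi_n)/(n+1)$ are a.s. bounded.

Suppose that $\pi_n$ converges, so that its limit has the form (4.2). If $z\ge0$, then eventually $y_2>-1$ and $y_1,y_3<1$. This gives $\mathcal Dm\le G_2-G_1$ and contradicts (4.3) with $\sigma=-1$. If $z\le0$, then eventually $\mathcal Dm\ge G_2-G_1$, which contradicts (4.3) with $\sigma=1$. ∎

## 5. Designs with five or more treatments

From five treatments on, neither smoothness nor uniqueness of the fixed point ensures convergence. With indices taken modulo $K$, let

$$\varphi_j(x)=\frac1K+g(y_j)-g(y_{j-1}),\qquad y_j=x_{j-1}+x_{j+1}-\frac2K, \tag{5.1}$$

where $g(y)=\varepsilon\tanh(\lambda y)$. This rule picks a pair $\{j,j+1\}$ uniformly at random and tosses a biased coin between its two members. The coin favours $j$ when the two neighbours of $j$ are together over-represented. All allocation probabilities are within $2\varepsilon$ of $1/K$.

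**Theorem 5.1.** *Let $K\ge5$ and $0<\varepsilon<1/(2K)$. For every $\lambda>0$, rule (5.1) is corrective and balance is its only fixed point. For all sufficiently large $\lambda$, under the AA design $\pi_n$ a.s. has no limit.*

*Proof.* A transfer into $j$ decreases $y_j$ and increases $y_{j-1}$, so the rule is corrective.

At a fixed point, put $u_j=x_j-1/K=g(y_j)-g(y_{j-1})$. The rearrangement inequality gives

$$0\le\sum_jy_j\{g(y_j)-g(y_{j+1})\}=-\sum_j(u_{j-1}+u_{j+1})u_{j+1}=-\frac12\sum_jy_j^2.$$

Hence all $y_j$ vanish, and so do all $u_j$. Balance is therefore the only possible limit.

We exclude it by Theorem 1 of Pemantle [13], in the following form. Suppose that

$$\pi_{n+1}=\pi_n+\frac{h(\pi_n)+\xi_{n+1}}{n+1},$$

where $h$ is smooth and the $\xi_n$ are bounded martingale differences. Suppose also that $E\{(\xi_{n+1}\cdot w)^+\mid\Im_n\}$ is bounded away from zero, uniformly over large $n$ and unit vectors $w$ tangent to $\Delta$. Then $\Pr(\pi_n\to t)=0$ for every interior zero $t$ of $h$ at which $Dh$ has an eigenvalue with positive real part.

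Here $\xi_{n+1}=\delta_{n+1}-\varphi(\pi_n)$, and the noise condition holds because

$$E\{(\xi_{n+1}\cdot w)^+\mid\Im_n\}\ge\tfrac12(1/K-2\varepsilon)(\max_jw_j-\min_jw_j).$$

Let $\theta=2\pi/K$. At balance, the vector $(e^{\mathrm ij\theta})_j$ has zero sum and is an eigenvector of $Dh$, with eigenvalue

$$2\varepsilon\lambda\cos\theta\,(1-e^{-\mathrm i\theta})-1.$$

Since $K\ge5$, we have $\cos\theta>0$. The real part is therefore positive for large $\lambda$. ∎

**Remark 5.1.** Rule (5.1) is symmetric under cyclic relabelling of the treatments. Symmetry under *all* relabellings does restore convergence of corrective AA designs, for every $K$.

Indeed, comparing $x$ with the point obtained by exchanging $x_i$ and $x_j$ shows that $x_i>x_j$ implies $\varphi_i(x)\le\varphi_j(x)$. Chebyshev's sum inequality then gives $\sum_j(x_j-1/K)(\varphi_j(x)-1/K)\le0$. Hence $E\sum_j(N_{nj}-n/K)^2=O(n)$. The proportions converge a.s. to balance along the squares, and so along all $n$. Thus full symmetry, which is superfluous for $K\le3$, changes the answer for $K\ge4$.

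## 6. Corrective rules and stochastic approximation methods

The two thresholds have a common origin in the linearization of the mean equation $\dot x=h(x)$. Let $\varphi$ be smooth and corrective, and put $\mathcal T=\{w:\sum_iw_i=0\}$. Let $B_{ji}(x)$ be the derivative of $\varphi_j$ in the direction $e_i-e_j$.

Then $B_{ji}\ge0$, $B_{jj}=0$, and $D\varphi\,w=Bw$ for $w\in\mathcal T$. Since $B$ preserves $\mathcal T$, all its columns have the same sum $c=c(x)\ge0$. The matrix $B$ has trace zero and acts on $\mathbb R^K/\mathcal T$ as multiplication by $c$. Therefore

$$\operatorname{tr}(B|_{\mathcal T})=-c,\qquad\|Bw\|_1\le c\|w\|_1. \tag{6.1}$$

The $K-1$ eigenvalues of $D\varphi$ thus have modulus at most $c$ and sum $-c$. It follows that the real parts of any $K-2$ of them have a nonpositive sum. For $K=3$, no eigenvalue has positive real part. For $K=4$, one real eigenvalue may be positive, as in Theorem 4.2(i). A complex pair with positive real part requires $K\ge5$, as in Theorem 5.1.

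For $K=4$ we need a version of this fact along trajectories. Let $\times$ and $\det$ refer to the three-dimensional Euclidean space $\mathcal T$, with a fixed orientation.

**Lemma 6.1.** *Let $K=4$ and let $\varphi$ be smooth and corrective. Along any solution of $\dot x=h(x)$ in $\Delta$, any two solutions $u_\tau,v_\tau\in\mathcal T$ of $\dot w=Dh(x(\tau))w$ satisfy*

$$|u_\tau\times v_\tau|\le2e^{-2\tau}|u_0\times v_0|,\qquad\tau\ge0.$$

*Proof.* Consider the linear functional $\omega_\tau(w)=\det(u_\tau,v_\tau,w)$. By (6.1),

$$\det(Bu,v,w)+\det(u,Bv,w)+\det(u,v,Bw)=-c\det(u,v,w).$$

Hence $\dot\omega=-(c+2)\omega-\omega\circ B$. In the norm dual to $\|\cdot\|_1$ on $\mathcal T$, we have $\|\omega\circ B\|_*\le c\|\omega\|_*$. Gronwall's inequality, applied to $\omega_\tau\exp\int_0^\tau(c+2)$, gives $\|\omega_\tau\|_*\le e^{-2\tau}\|\omega_0\|_*$. The claim follows from $|w|\le\|w\|_1\le2|w|$. ∎

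## Appendix

### A.1. Proof of Theorem 3.1

We show that any two limiting trajectories approach each other. The delicate case is when both move along the same line of discontinuity $x_3=c$, as in Example 3.1. It is handled by the following Poisson equation, which we solve by the vanishing discount method of dynamic programming.

**Lemma A.1.** *Let $c\in[0,1]$ and $\mathcal G=\{l-cn:l\in\mathbb Z,\ n\ge1\}$. Let $\alpha,\beta:\mathbb R\to[0,1]$ be increasing, depend only on the sign of their argument, and satisfy $\alpha+\beta\le1$. Then there are constants $\mu,C$ and a function $f:\mathcal G\to\mathbb R$ such that, for all $z\in\mathcal G$,*

$$|f(z)|\le|z|+C,\qquad k(z):=f(z+1-c)-f(z-c)\in[0,1],$$

$$\mu+f(z)=\alpha(z)+f(z-c)+\{1-\alpha(z)-\beta(z)\}k(z). \tag{A.1}$$

*Proof.* If $c$ is irrational, then $0\notin\mathcal G$. Choose $k\in[0,1]$ with

$$(1-k)\{\alpha(1)-\alpha(-1)\}=k\{\beta(1)-\beta(-1)\}.$$

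Then $(1-k)\alpha-k\beta$ is constant on $\mathcal G$, and $f(z)=kz$ has the required properties.

If $c$ is rational with reduced denominator $q$, then $\mathcal G=q^{-1}\mathbb Z$. Define the Markov operator

$$Pf(z)=f(z-c)+\{1-\alpha(z)-\beta(z)\}k(z).$$

For $0<\lambda<1$, the map $f\mapsto\alpha+\lambda Pf$ is a contraction on bounded functions. It preserves the closed set defined by $0\le f\le1/(1-\lambda)$ and $0\le f(z+1)-f(z)\le1$. To see the second condition, let primes denote evaluation at $z+1$. Then

$$Pf(z+1)-Pf(z)=(1-\alpha'-\beta')k'+(\alpha+\beta)k,$$

so the unit increment of $\alpha+\lambda Pf$ lies between $0$ and $1-(\beta'-\beta)$.

The fixed point $f_\lambda$ belongs to this set, and it satisfies

$$f_\lambda(z)-f_\lambda(z-c)=\alpha+\lambda(1-\alpha-\beta)k-(1-\lambda)f_\lambda(z-c)\in[-1,1].$$

Every $z\in\mathcal G$ equals $l-ic$ for some integers $l$ and $0\le i<q$. Hence $|f_\lambda(z)-f_\lambda(0)|\le|z|+2q$. Along a suitable sequence $\lambda\uparrow1$, the functions $f_\lambda-f_\lambda(0)$ converge pointwise to some $f$, and $(1-\lambda)f_\lambda(0)$ converges to some $\mu$. These limits have the required properties. ∎

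*Step 1: comparison functions.* For real $s,z$, with $\inf\varnothing=1$, put

$$\begin{aligned}F_1(s,z)&=\inf\{\varphi_1(w):w\in\Delta,\ w_2\ge s,\ w_3\ge z\},\\ F_2(s,z)&=\inf\{\varphi_2(w):w\in\Delta,\ w_1\ge s,\ w_3\ge z\}.\end{aligned}$$

Both functions are increasing in each argument. By (2.2), $\varphi_1(w)=F_1(w_2,w_3)$ and $\varphi_2(w)=F_2(w_1,w_3)$. Let $\mathcal E$ be the countable set of $c\in[0,1]$ at which $F_1(s,\cdot)$ is discontinuous for some rational $s$.

Take $c\in\mathcal E$ and positive rationals $s,s'$ with $s+s'+c<1$. Let $\alpha(z)$ equal $F_1(s,c-)$, $F_1(s,c)$ or $F_1(s,c+)$ according as $z<0$, $z=0$ or $z>0$. Define $\beta$ from $F_2(s',\cdot)$ in the same way. Comparison with the point $(s',s,1-s-s')$ shows that $\alpha+\beta\le1$. Fix $\mu$ and $f$ as in Lemma A.1, depending only on $\varphi$ and $(s,s',c)$.

Put $Z_n=N_{n3}-cn$ and $Y_n=N_{n1}+f(Z_n)$. By (A.1), $Y_n$ has bounded increments and

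$$E(Y_{n+1}-Y_n\mid\Im_n)=\mu+\{1-k(Z_n)\}\{p_{n1}-\alpha(Z_n)\}-k(Z_n)\{p_{n2}-\beta(Z_n)\}. \tag{A.2}$$

Carry out this construction for all such triples and all six labellings of the treatments. There are countably many cases. So, on an event of probability one, (2.3) holds, $r_n\to0$, and the martingale part of every $Y_n$ is $o(n)$.

*Step 2: limit paths.* A *limit path* is a function $u:\mathbb R\to\Delta$ which, for some procedure and some outcome in this event, is a locally uniform limit of $x(\tau_l+\cdot)$ with $\tau_l\to\infty$. Limit paths are Lipschitz. By the Arzelà–Ascoli theorem, every limit point of $\pi_n$ equals $u(0)$ for some limit path.

Let $u,v$ be any two limit paths, and put $d(\tau)=\max_j|v_j(\tau)-u_j(\tau)|$. We shall prove that

$$\dot d\le-d\quad\text{a.e.} \tag{A.3}$$

Since $d$ is bounded on the whole real line, this forces $d\equiv0$. All limit points, for all such procedures and outcomes, then coincide, which proves the theorem.

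A Lipschitz function has derivative zero almost everywhere on each of its level sets. We may therefore fix $\tau$ at which $u,v,d$ are differentiable, and at which every coordinate of $u$ or $v$ whose value lies in one of the sets $\mathcal E$ has derivative zero.

If $d(\tau)=0$, then $\dot d(\tau)=0$. Otherwise, after relabelling and possibly exchanging $u$ and $v$, we have at time $\tau$

$$v_1>u_1,\qquad v_2<u_2,\qquad v_3\le u_3.$$

The function $d-(v_1-u_1)$ is nonnegative and vanishes at $\tau$, so $\dot d=\dot v_1-\dot u_1$ there. Thus (A.3) reduces to

$$\dot v_1+v_1\le\dot u_1+u_1. \tag{A.4}$$

Choose rationals $s\in(v_2,u_2)$ and $s'\in(u_1,v_1)$ with $s+s'+u_3<1$. This is possible because $v_2+u_1+u_3<1$. By (2.3), any upper or lower bound for $\varphi_1$ on a neighbourhood of $u(\tau)$ also bounds $\dot u_1+u_1$, and likewise for $v$. Hence

$$\dot v_1+v_1\le F_1(s,v_3+),\qquad\dot u_1+u_1\ge F_1(s,u_3-).$$

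This proves (A.4) unless $u_3=v_3=c\in\mathcal E$.

*Step 3: a common line of discontinuity.* In the remaining case $\dot u_3(\tau)=\dot v_3(\tau)=0$. Use the process $Y_n$ attached to $(s,s',c)$, along the outcome that defines $u$.

Fix $\varepsilon>0$. Let $\eta>0$ be small and $l$ large, and consider $n$ between $e^{\tau_l+\tau}$ and $e^{\tau_l+\tau+\eta}$. Then $\pi_{n2}>s$, $\pi_{n1}<s'$, and $\pi_{n3}$ is close to $c$. Since $Z_n$ has the sign of $\pi_{n3}-c$, it follows that

$$p_{n1}\ge\alpha(Z_n)-\varepsilon,\qquad p_{n2}\le\beta(Z_n)+\varepsilon.$$

So (A.2) is at least $\mu-\varepsilon$. Sum over these $n$, divide by $e^{\tau_l}$, and let $l\to\infty$. Using $|f(z)|\le|z|+C$ and $u_3(\tau)=c$, we obtain

$$e^{\tau+\eta}u_1(\tau+\eta)-e^\tau u_1(\tau)+e^{\tau+\eta}|u_3(\tau+\eta)-c|\ge(\mu-\varepsilon)(e^{\tau+\eta}-e^\tau).$$

Divide by $\eta$, and let $\eta\to0$ and then $\varepsilon\to0$. This gives $\dot u_1+u_1\ge\mu$.

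Along the outcome that defines $v$, we have instead $\pi_{n2}<s$ and $\pi_{n1}>s'$. Then (A.2) is at most $\mu+\varepsilon$, and the same argument gives $\dot v_1+v_1\le\mu$. This proves (A.4). ∎

### A.2. Proof of Theorem 4.1

The next lemma puts the area principle of [12, 14] in the quantitative form that we need.

**Lemma A.2.** *Let $K=4$ and let $\varphi$ be corrective with Lipschitz constant $\Lambda$. There is a Lipschitz function $V:\Delta\to\mathbb R$ such that, along every Lipschitz path $y(\tau)$ in $\Delta$ and for a.e. $\tau$,*

$$\Big|\frac{d}{d\tau}V(y)\Big|\le(1+2\Lambda)\,|h(y)|\,|\dot y|, \tag{A.5}$$

$$\frac{d}{d\tau}V(y)\le-|h(y)|^2+(1+2\Lambda)\,|h(y)|\,|\dot y-h(y)|. \tag{A.6}$$

*Proof.* Suppose first that $\varphi$ is smooth. The flow $\Phi_\tau$ of $h$ preserves $\Delta$ for $\tau\ge0$, because $\varphi(\Delta)\subseteq\Delta$. For $x\in\Delta$ and $w\in\mathcal T$, put

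$$h_\tau=h(\Phi_\tau x),\qquad w_\tau=D\Phi_\tau(x)w,\qquad A_\tau=Dh(\Phi_\tau x).$$

The alternating form $\Omega_\tau(u,v)=A_\tau u\cdot v-A_\tau v\cdot u$ satisfies $|\Omega_\tau(u,v)|\le2\Lambda|u\times v|$. Define a vector field $\psi_T$ by

$$\psi_T(x)\cdot w=h(x)\cdot w+\int_0^T\Omega_\tau(h_\tau,w_\tau)\,d\tau.$$

Both $h_\tau$ and $w_\tau$ solve the linearized equation. By Lemma 6.1, the integrand is at most $4\Lambda e^{-2\tau}|h(x)||w|$ in absolute value. It vanishes when $w=h(x)$. Thus $\psi_T$ converges uniformly to a continuous field $\psi$ with

$$|\psi|\le(1+2\Lambda)|h|,\qquad\psi\cdot h=|h|^2. \tag{A.7}$$

Differentiation gives $\frac d{d\tau}(h_\tau\cdot w_\tau)=\Omega_\tau(h_\tau,w_\tau)+\partial_w|h_\tau|^2$, where $\partial_w$ acts on $x$. Hence

$$\psi_T\cdot w=h_T\cdot w_T-\partial_w\int_0^T|h_\tau|^2d\tau.$$

So the circulation of $\psi_T$ around a triangle $\Sigma\subset\Delta$ equals that of $h$ around $\Phi_T(\partial\Sigma)$. By Stokes' theorem and Lemma 6.1, its absolute value is at most $4\Lambda e^{-2T}\operatorname{area}(\Sigma)$. Therefore $\psi$ has zero circulation around every triangle. As $\Delta$ is convex, $\psi=-\nabla V$ for some $V$, and (A.7) gives (A.5) and (A.6).

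For Lipschitz $\varphi$, put $\varphi^\varepsilon(x)=E\varphi((1-\varepsilon)x+\varepsilon U)$, where $U$ has a smooth density with compact support in the relative interior of $\Delta$. These rules are smooth, corrective and $\Lambda$-Lipschitz, and they converge uniformly to $\varphi$. The corresponding functions $V^\varepsilon$, normalized to vanish at one point, are uniformly Lipschitz. A subsequence converges uniformly, and the integrated forms of (A.5) and (A.6) pass to the limit. ∎

We now fix an outcome for which (2.3) holds and $r_n=O(n^{-\kappa})$. Constants may depend on this outcome, and we may assume that $\kappa\le1/3$. Then

$$|\dot x-h(x)|\le Ce^{-\kappa\tau}\quad\text{a.e.}$$

Put $R(\tau)=\{|h(x(\tau))|^2+e^{-2\kappa\tau}\}^{1/2}$, so that $|\dot x|\le CR$. By (A.6), if $C_0$ is large enough, the function $W(\tau)=V(x(\tau))+C_0e^{-2\kappa\tau}$ satisfies

$$\dot W\le-R^2/2\quad\text{a.e.} \tag{A.8}$$

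Thus $W$ decreases strictly to a finite limit $W_\infty$, and $\int_0^\infty R^2d\tau<\infty$. Since $h(x(\tau))$ is Lipschitz in $\tau$, it tends to zero. On the set $L$ of limit points of $x(\tau)$ we therefore have $h=0$ and $V=W_\infty$.

It remains to exclude wandering along a continuum of fixed points. We use Łojasiewicz's finite-length argument (see [4] for stochastic approximation). The inequality that it requires comes from the corrective property.

Suppose that some coordinate, say $x_1(\tau)$, does not converge, and let $I=[\liminf x_1,\limsup x_1]$. Every number in $I$ is the first coordinate of a point of $L$. Given $x\in\Delta$ with $x_1\in I$, choose $y\in L$ with $y_1=x_1$.

The vector $x-y$ has zero sum and at most three nonzero coordinates. Hence, for some $j$, its coordinates other than the $j$th are all nonpositive or all nonnegative. By (2.2) and $\varphi(y)=y$, we get $|h_j(x)|\ge|x_j-y_j|$. Therefore

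$$|x-y|\le\|x-y\|_1=2|x_j-y_j|\le2|h(x)|.$$

On the segment from $y$ to $x$ we have $|h|\le(1+\Lambda)|x-y|$. Integrating (A.5) along it gives

$$|V(x)-W_\infty|\le C|x-y|^2\le C|h(x)|^2.$$

Consequently $W-W_\infty\le CR^2$ whenever $x_1(\tau)\in I$. At almost all such times, (A.8) yields

$$-\frac d{d\tau}\sqrt{W-W_\infty}\ \ge\ \frac{R^2}{4\sqrt{W-W_\infty}}\ \ge\ \frac{|\dot x|}{C}.$$

The left side is nonnegative for almost all $\tau$ and has a finite integral. So the path travels only a finite distance while $x_1(\tau)\in I$. This is impossible, because $x_1$ crosses the middle third of $I$ infinitely often.

Hence $x(\tau)$ converges to a zero of $h$, and by (2.3) so does $\pi_n$. ∎

## References

[1] Baldi Antognini, A. and Zagoraiou, M. (2015). On the almost sure convergence of adaptive allocation procedures. *Bernoulli* **21** 881–908.

[2] Bandyopadhyay, A. and Kaur, G. (2018). Generalized Pólya urn schemes with negative but linear reinforcements. arXiv:1801.02380.

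[3] Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII. Lecture Notes in Math.* **1709** 1–68. Springer.

[4] Benaïm, M. (2016). On strict convergence of stochastic gradients. arXiv:1610.03278.

[5] Benaïm, M. and Hirsch, M.W. (1995). Dynamics of Morse–Smale urn processes. *Ergodic Theory Dynam. Systems* **15** 1005–1030.

[6] Benaïm, M. and Hirsch, M.W. (1999). Mixed equilibria and dynamical systems arising from fictitious play in perturbed games. *Games Econom. Behav.* **29** 36–72.

[7] Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika* **58** 403–417.

[8] Hill, B.M., Lane, D. and Sudderth, W. (1980). A strong law for some generalized urn processes. *Ann. Probab.* **8** 214–226.

[9] Hu, F. and Zhang, L.-X. (2004). Asymptotic properties of doubly adaptive biased coin designs for multitreatment clinical trials. *Ann. Statist.* **32** 268–301.

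[10] Hu, Y. (2016). Generalized Efron's biased coin design and its theoretical properties. *J. Appl. Probab.* **53** 327–340.

[11] Kaur, G. (2018). Negatively reinforced balanced urn schemes. arXiv:1808.00796.

[12] Li, M.Y. and Muldowney, J.S. (1995). On R.A. Smith's autonomous convergence theorem. *Rocky Mountain J. Math.* **25** 365–379.

[13] Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* **18** 698–712.

[14] Smith, R.A. (1986). Some applications of Hausdorff dimension inequalities for ordinary differential equations. *Proc. Roy. Soc. Edinburgh Sect. A* **104** 235–259.

[15] Wei, L.J. (1978). The adaptive biased coin design for sequential experiments. *Ann. Statist.* **6** 92–100.

[16] Wei, L.J., Smythe, R.T. and Smith, R.L. (1986). $K$-treatment comparisons with restricted randomization rules in clinical trials. *Ann. Statist.* **14** 265–274.

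[17] Wu, C., Kanevskiy, I. and Margaliot, M. (2020). $k$-contraction: Theory and applications. arXiv:2008.10321.

[18] Yagouti, R., Degenne, R. and Kaufmann, E. (2026). On response-adaptive targeting strategies for multi-treatment experiments. arXiv:2606.17777.

[19] Zhang, L.-X. (2026). Efficient doubly adaptive biased coin designs for multiple treatments. arXiv:2607.17176.
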